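\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Existence and Cost of a Prior for the Bayesian Comparison of Moment Condition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chib, Shin and Simoni (2018) compare moment condition models with one another, and with parametric models, by integrating the exponentially tilted empirical likelihood (ETEL) over the parameters. We ask whether this integral is the marginal likelihood of any prior on the data distribution. The known derivation obtains the ETEL only as a limit along a sequence of priors. We construct a single proper prior that obeys the moment restrictions and has the ETEL as its exact integrated likelihood, almost surely for all large samples from a continuous distribution, whether or not the models are correctly specified. Every positive, continuous and symmetric pseudo-likelihood has such a prior as well. Our second contribution is to determine the cost. Under a separation condition, any priors whose Bayes factor agrees with the ETEL Bayes factor, even just to exponential order, have a log marginal likelihood that falls behind the true log-likelihood faster than linearly in the sample size. With light tails, every superlinear rate can be achieved. Hence such priors favor any parametric model at finite Kullback-Leibler divergence from the truth over a correctly specified moment condition model, and for data with finite support they do not exist. We apply the results to count and instrumental variable regressions.
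\end{abstract}

\section{Introduction}

This paper examines in what sense the comparison of moment condition models by marginal likelihoods is Bayesian. Such a model states about the distribution $P$ of a random vector $X$ only that $\EE^P[g(X,\psi)]=0$ for some value of a finite-dimensional parameter $\psi$. It supplies no likelihood, and Chib, Shin and Simoni (2018), henceforth CSS, use the exponentially tilted empirical likelihood (ETEL) instead. They integrate it against a prior for $\psi$ and show that the result selects consistently among models embedded in a common grand model. In their count regression they also set it beside the marginal likelihood of a parametric Poisson model. In the usual sense, a marginal likelihood is the prior predictive density of the sample. We ask whether some prior on $P$ makes the ETEL marginal likelihood such a density, and what that prior says in the comparison with a parametric model.

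The Bayesian standing of empirical likelihood (EL) and its relatives has been studied from several sides. Lazar (2003) examines the EL by the coverage criterion of Monahan and Boos (1992). The closest work to ours is Schennach (2005). For a fixed sample, she obtains the ETEL as a limit along a sequence of nonparametric priors that favor small supports, and Ragusa (2007) derives related likelihoods from maximum entropy priors. Schennach's result is the basis of later work, such as Chib, Shin and Simoni (2022, 2026), and of the view that the ETEL is Bayesian in a way that the EL is not. Sueishi (2024) gives large sample justifications of the EL posterior through Bernstein-von Mises theorems. Grend\'ar and Judge (2009) show that, under a Kullback-Leibler (KL) support condition on the prior, posterior odds decay at the rate associated with the EL. Kitamura and Otsu (2011), Bornn, Shephard and Solgi (2019) and Florens and Simoni (2021) start from explicit priors and arrive at other posteriors. McAlinn and Takanashi (2026) argue that the normalizing constant of a loss-based posterior is not evidence without additional structure. To our knowledge, no fixed prior has been shown to yield the ETEL, and no obstruction is known that applies to all priors.

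Our first result is that a prior exists. It is proper, it depends neither on the data nor on the sample size $n$, and it is carried by distributions that satisfy the moment restrictions. Almost surely, from some $n$ on, its posterior distributions and Bayes factors \emph{equal} those of CSS (Theorem \ref{t1}). This does not single out the ETEL, because the same can be done for the EL and for the generalized method of moments (GMM) quasi-likelihood (Theorem \ref{t2}). Like Schennach, we work with finitely supported distributions. The use of a mixture in which different components take over as $n$ grows is familiar from the counterexample in Barron, Schervish and Wasserman (1999). To obtain exact equality we make the support points dependent through additive secret sharing, a device from cryptography due to Ito, Saito and Nishizeki (1989) and Benaloh and Leichter (1990).

Our second result is that every such prior predicts badly. Suppose that two arbitrary priors give the ETEL Bayes factor up to a factor $e^{o(n)}$. Under a separation condition that holds in both applications of CSS, the ratio of each marginal likelihood to the true likelihood decays faster than any exponential (Theorem \ref{t3}). The construction shows that this bound cannot be improved (Corollary \ref{c1}). It follows that a false parametric model is preferred to a true moment condition model (Corollary \ref{c2}), and that no prior exists for finitely supported data (Corollary \ref{c3}). For the GMM quasi-likelihood with bounded moment functions the loss is only exponential. By this measure the ETEL is harder to justify by a prior than GMM is.

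Section \ref{s2} gives the setting and the existence results. Section \ref{s3} treats model selection and the lower bound, Section \ref{s4} contains the applications, and Section \ref{s5} concludes. Proofs are in the Appendix.

\section{Setting}\label{s2}

We observe an i.i.d.\ sample $x_{1:n}=(x_1,\ldots,x_n)$ from a distribution $P$ on $\X\subset\R^{d_x}$. There are finitely many models $M_\ell$. Model $M_\ell$ has a parameter space $\Psi^\ell$, a prior $\pi_\ell$ on it, and a moment function with values in $\R^d$. As in CSS, $d$ is common to all models, and the parameter includes the free values $v$ of any inactive restrictions. We write $\Psi$ for the disjoint union of the $\Psi^\ell$, $g:\X\times\Psi\to\R^d$ for the moment function, and
\[
\mathcal P_\psi:=\{Q:\ \EE^Q[g(X,\psi)]=0\},\qquad b(x):=1+\max_{\psi\in\Psi}\|g(x,\psi)\|.
\]

\begin{assum}\label{a1}
(a) $\X$ is closed; (b) each $\Psi^\ell$ is a compact subset of a Euclidean space and is the support of the probability measure $\pi_\ell$; (c) $g$ is continuous.
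\end{assum}

\begin{df}[Regular distribution]
A distribution $P$ is regular if $\EE^P[b(X)]<\infty$ and $P(u'g(X,\psi)>0)>0$ for every $\psi\in\Psi$ and every $u\neq0$.
\end{df}

The second condition is the population form of the convex hull condition under which the ETEL is defined. Regularity requires neither correct specification nor exponential moments.

\begin{example}[Mean]
Let $\X=[0,1]$ and $g(x,\psi)=x-\psi$, with $\Psi^1=\{1/2\}$ and $\Psi^2=[1/4,3/4]$. Every distribution with a positive density is regular.
\end{example}

\subsection{Prior-posterior analysis}

Let $a=(a_1,\ldots,a_n)$ be vectors in $\R^d$. If the origin is interior to their convex hull, put
\[
\wh\lambda:=\arg\min_\lambda\sum_{i=1}^ne^{\lambda'a_i},\qquad
p_i^*:=\frac{e^{\wh\lambda'a_i}}{\sum_{j}e^{\wh\lambda'a_j}},\qquad
R(a):=\prod_{i=1}^n np_i^*.
\]
Otherwise put $R(a):=0$. By the inequality of arithmetic and geometric means, $R\le1$. With $R_n(\psi):=R(g(x_1,\psi),\ldots,g(x_n,\psi))$, the ETEL function is $n^{-n}R_n(\psi)$. The posterior of CSS in model $M_\ell$ is proportional to $R_n(\psi)\pi_\ell(d\psi)$, and their marginal likelihood is
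\[
m_\ell:=m(x_{1:n};M_\ell)=n^{-n}\int R_n(\psi)\,\pi_\ell(d\psi).
\]
A complete Bayesian model also needs a prior for the data distribution.

\begin{df}[Nonparametric prior]
A nonparametric prior is a Borel probability kernel $\psi\mapsto\Pi_\psi$ from $\Psi$ to the distributions on $\X$ such that $\Pi_\psi(\mathcal P_\psi)=1$ for every $\psi$.
\end{df}

Under $M_\ell$ one then draws $\psi\sim\pi_\ell$, next $Q\sim\Pi_\psi$, and finally an i.i.d.\ sequence from $Q$. Given $\psi$, the sample has the law $\bar Q^n_\psi:=\int Q^n\,\Pi_\psi(dQ)$.

\paragraph{Notation.} $Q^n$ is the $n$-fold product of $Q$, and $K(P\|Q):=\int\log(dP/dQ)\,dP$. A function of $x_{1:n}$ is symmetric if it is invariant under permutations of the observations. Inequalities between measures are meant setwise.

\subsection{Exact representation: the ETEL}

Densities will be taken with respect to a reference distribution $\nu$.

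\begin{assum}\label{a2}
The distribution $\nu$ is nonatomic and regular. Moreover, $\int b\,e^{W(b)}d\nu<\infty$ for some continuous increasing $W:[0,\infty)\to[0,\infty)$ such that $W(r)e^{-tr}\to\infty$ as $r\to\infty$ for every $t$.
\end{assum}

The integrability condition restricts our choice of $\nu$ and not the data. It is void if $g$ is bounded. Any nonatomic $\sigma$-finite measure that dominates some regular distribution is equivalent to a $\nu$ satisfying Assumption \ref{a2}. This covers Lebesgue measure, and also its product with counting measure.

\begin{thm}[Existence of a prior]\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $0\le\omega_1\le\omega_2\le\cdots$ tend to infinity. There are a nonparametric prior and Borel sets $\mathcal G_n\subset\X^n$ with the following properties.

(i) For every $n$ and $\psi\in\Psi$, we have $R_n(\psi)>0$ on $\mathcal G_n$ and
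\begin{equation}\label{exact}
\bar Q_\psi^n(B)=e^{-n\omega_n}\int_B R_n(\psi)\,d\nu^n\qquad\text{for every Borel }B\subset\mathcal G_n .
\end{equation}

(ii) For every regular $P\ll\nu$, almost surely under $P$, $x_{1:n}\in\mathcal G_n$ for all large $n$.
\end{thm}

The factor $e^{-n\omega_n}$ is common to all parameter values and all models. On $\mathcal G_n$, therefore, Bayes' theorem returns exactly the posteriors and Bayes factors of CSS. The prior predictive law is equivalent to $\nu^n$ on $\mathcal G_n$, so this does not depend on the version of the conditional distribution. With $\omega_n=\log n$, the quantity $m(x_{1:n};M_\ell)$ is itself the prior predictive density on $\mathcal G_n$. Under the assumptions of the theorem, the large sample results of CSS thus become results about the posterior of a proper prior.

The proof rests on the following lemma. It says that, apart from an explicit factor, any function that decreases when an observation is added is a prior predictive density off a null set.

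\begin{lem}\label{l1}
Let Assumption \ref{a1} hold and suppose that a regular distribution exists. There are constants $\kappa>0$ and $c_n$, with $c_1=1$ and $c_{n+1}\ge c_n/4$, for which the following is true. Let $H$ be a nonatomic distribution on $\X$. Let $s_n:\Psi\times\X^n\to[0,1]$, $n\geq1$, be continuous and symmetric, with
\begin{equation}\label{mono}
s_{n+1}(\psi;x_{1:n+1})\le s_n(\psi;x_{1:n}).
\end{equation}
Then there are a nonparametric prior and $H^n$-null Borel sets $Z_n$, not depending on $\psi$, such that the restriction of $\bar Q^n_\psi$ to $\X^n\setminus Z_n$ has $H^n$-density
\[
c_n\,\kappa^n\,s_n(\psi;x_{1:n})\prod_{i=1}^n b(x_i)^{-1}.
\]
\end{lem}

\setcounter{example}{0}
\begin{example}[continued]
Take $\nu$ uniform and $\omega_n=\log n$. We obtain a prior on the distributions with mean $\psi$ under which the Lebesgue density of the sample on $\mathcal G_n$ is $\prod_ip_i^*$. Samples from any positive density eventually stay in $\mathcal G_n$, whatever the true mean.
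\end{example}

\subsection{Exact representation: other pseudo-likelihoods}

Lemma \ref{l1} makes no use of exponential tilting, and it leads to a general result.

\begin{thm}\label{t2}
Let Assumption \ref{a1} hold and let $\nu$ be nonatomic and regular. Let $L_n:\Psi\times\X^n\to(0,\infty)$ be continuous and symmetric, and put $L_0:=1$. There are a nonparametric prior, functions $h_n:\X^n\to(0,\infty)$ and $\nu^n$-null sets off which $\bar Q_\psi^n$ has $\nu^n$-density $h_n(x_{1:n})L_n(\psi;x_{1:n})$, for every $n$ and $\psi$.

If $g$ is bounded and the ratios $L_{n+1}(\psi;x_{1:n+1})/L_n(\psi;x_{1:n})$ are uniformly bounded above, one can take $h_n\ge c^n$ for some $c>0$.
\end{thm}

The remaining mass of $\bar Q^n_\psi$ lies on the null set and varies with $\psi$. For this reason the theorem does not conflict with the normalization criterion of McAlinn and Takanashi (2026, Corollary 1), which concerns agreement at every data set.

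One example is the quasi-likelihood $L_n=\exp\{-\|\sum_ig(x_i,\psi)\|^2/(2n)\}$ of Chernozhukov and Hong (2003). If $\|g\|\le\bar b$, expanding the square gives $\log(L_{n+1}/L_n)\le3\bar b^2/2$, so the last part of the theorem applies. The EL can vanish, but the first part applies after a modification that almost surely has no effect for large $n$ (Appendix \ref{pt2}). The existence of a prior is therefore no reason to prefer the ETEL to either.

\section{Bayesian Model Selection}\label{s3}

\subsection{Basic idea}

The factor $e^{-n\omega_n}$ in \eqref{exact} cancels between moment condition models. It does not cancel against a parametric model, so it matters whether a better construction could remove it.

In this section a prior is \emph{any} probability measure $\Pi$ on the distributions on $\X$. It need not respect the moment restrictions, and no support condition is imposed. A nonparametric prior yields $\Pi^\ell=\int\Pi_\psi\,\pi_\ell(d\psi)$ for model $M_\ell$. Let $f_n(P,\Pi)$ be the $P^n$-density of the absolutely continuous part of $\int Q^n\,\Pi(dQ)$, evaluated at the sample. This is the ratio of the marginal likelihood to the true likelihood. Define the regret
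\[
r_n(P,\Pi):=-\frac1n\log f_n(P,\Pi).
\]
By Markov's inequality, $P^n(r_n(P,\Pi)<-1)\le e^{-n}$. Under $P$, the Bayes factor of two priors is almost surely $f_n(P,\Pi^1)/f_n(P,\Pi^2)$ whenever both terms are positive.

\begin{df}
The priors $\Pi^1,\Pi^2$ reproduce the ETEL Bayes factor at a regular $P$ if, under $P$, both $f_n(P,\Pi^\ell)$ are positive with probability tending to one and
\[
\frac1n\log\frac{f_n(P,\Pi^1)}{f_n(P,\Pi^2)}-\frac1n\log\frac{m_1}{m_2}\overset{p}{\to}0 .
\]
\end{df}

This asks much less than Theorem \ref{t1} delivers. Even so it constrains the priors, because a sample cannot be more probable than its subsamples.

\begin{lem}[Subsample inequality]\label{l2}
Let $\Pi$ be a prior, and let $P_0$ and $P$ be distributions with $P_0\ge\alpha P$ for some $\alpha\in(0,1]$. If $t\geq0$ and $P^n(r_n(P,\Pi)\ge t)\to1$, then $P_0^n(r_n(P_0,\Pi)\ge\alpha t-1)\to1$.
\end{lem}

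\setcounter{example}{0}
\begin{example}[continued]
Let $P_0$ be uniform, so that both models are correct. Let $P_\epsilon$ mix the uniform distribution on $A=[0.6,0.8]$ with a fraction $\epsilon$ of $P_0$. Then $P_0\ge P_\epsilon/5$ for every $\epsilon$. Moving the mean of $P_\epsilon$ to $1/2$ takes a tilt of order $\log(1/\epsilon)$, and this tilt also distorts the weights inside $A$. As a result, the ETEL evidence against $M_1$ per observation is unbounded as $\epsilon\to0$. A uniform sample thus contains subsamples, each about a fifth of its size, to which $\Pi^1$ must assign arbitrarily large regret.
\end{example}

\subsection{The cost of reproducing the Bayes factor}

The next assumption isolates what the example uses: a region of the sample space on which $M_2$ can hold and $M_1$ cannot. We write $P_A:=P_0(\cdot\,|A)$.

\begin{assum}\label{a3}
$P_0$ is regular, and there is a compact $A\subset\X$ with $P_0(A)>0$ such that: (a) for every $\psi\in\Psi^1$, the convex hull of $g(A,\psi)$ does not contain the origin, and $g(X,\psi)$ has a nonsingular covariance matrix under $P_A$; (b) for some $\psi\in\Psi^2$, $P_A(u'g(X,\psi)>0)>0$ for every $u\ne0$.
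\end{assum}

Either model may be correctly specified or misspecified under $P_0$. The sets $\Psi^1$ and $\Psi^2$ may also be two parts of one parameter space, in which case the results concern posterior odds within a model. The proof of Lemma \ref{spread} shows that there are compact sets $\mathcal C\supset A$ for which $P_{\mathcal C}$ is regular.

\begin{thm}[Infinite regret]\label{t3}
Let Assumptions \ref{a1} and \ref{a3} hold, and let $\mathcal C\supset A$ be compact with $P_{\mathcal C}$ regular. Suppose that $\Pi^1,\Pi^2$ reproduce the ETEL Bayes factor at every $P$ that has a $P_{\mathcal C}$-density bounded away from zero and infinity. Then, under $P_0$,
\[
r_n(P_0,\Pi^\ell)\overset{p}{\to}\infty,\qquad\ell=1,2.
\]
\end{thm}

Agreement is required only at distributions with one common compact support. The result is therefore not caused by heavy tails or by failure of the convex hull condition. It comes from the tilting: the divergence $\inf_{Q\in\mathcal P_\psi}K(P_\epsilon\|Q)$, which Grend\'ar and Judge (2009) associate with the EL, stays bounded in the example above. It is also essential that one prior serves all sample sizes. For a single $n$, Lemma \ref{l1} can be applied with $s_k=1$ for $k<n$ and $s_k=0$ for $k>n$, and then \eqref{mono} leaves $s_n$ free.

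Together, Theorems \ref{t1} and \ref{t3} determine which rates of regret are possible.

\begin{cor}[Sharpness]\label{c1}
Let Assumptions \ref{a1} and \ref{a3} hold, with $P_0$ nonatomic and $\EE^{P_0}[e^{tb(X)}]<\infty$ for all $t$. Let $0\le\omega_1\le\omega_2\le\cdots$. There exist priors that reproduce the ETEL Bayes factor at every regular $P\ll P_0$ and satisfy $r_n(P_0,\Pi^\ell)\le\omega_n+O_p(1)$, $\ell=1,2$, if and only if $\omega_n\to\infty$.
\end{cor}

By contrast, for bounded $g$ the prior of Theorem \ref{t2} gives the GMM quasi-posterior exactly and has bounded regret whenever $K(P_0\|\nu)<\infty$. We now add a third model $M_0$, for instance a parametric one.

\begin{cor}[Comparison with a parametric model]\label{c2}
Under the conditions of Theorem \ref{t3}, let $M_0$ have a prior $\Pi^0$ with $\Pi^0\{Q:K(P_0\|Q)<\infty\}>0$, and give the three models positive prior probabilities. Then the posterior probability of $M_0$ tends to one in probability under $P_0$.
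\end{cor}

This holds even if $M_0$ is false and both moment condition models are true. For the raw quantities $m_\ell$ one expects as much from the factor $n^{-n}$, and one might hope to repair it by rescaling. The corollary shows that no common rescaling helps, data-dependent or not, as long as the rescaled quantities are marginal likelihoods of priors.

Finally, the absence of atoms in Theorem \ref{t1} cannot simply be dropped.

\begin{cor}[Finite support]\label{c3}
Let Assumptions \ref{a1} and \ref{a3} hold with $P_0$ finitely supported. No pair of priors reproduces the ETEL Bayes factor at all distributions with the same support as $P_0$.
\end{cor}

An instance is the support $\{0,1,2\}$ with $g=x-\psi$, $\Psi^1=\{3/2\}$, $\Psi^2=[1/2,3/2]$ and $A=\{0,1\}$.

\section{Applications}\label{s4}

We verify the assumptions in the two applications of CSS. In both, $\Psi^1=\Theta\times\{0\}$ and $\Psi^2=\Theta\times\mathcal V$. Here $\Theta$ is compact, as in their theory, and $\mathcal V$ is a compact interval with $0$ in its interior. Once the covariance condition in Assumption \ref{a3}(a) is established, part (b) follows if some distribution equivalent to $P_A$ satisfies $M_2$. Indeed, $u'g$ is then nonconstant and has mean zero under that distribution.

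\subsection{Count regression: equidispersion}

Let $X=(y,z)\in\{0,1,\ldots\}\times\R^3$, $\mu=\exp(z'\beta)$ and
\[
g=\Big((y-\mu)z',\ \frac{(y-\mu)^2}{\mu}-1-v\Big)' .
\]
Let $\mathcal V\subset(-1,\infty)$, and let $\Theta$ contain some $\beta_0\ne0$. Under $P_0$ the covariates are normal with nonsingular covariance, and $y$ given $z$ is Poisson or negative binomial with log-linear mean, as in CSS. Then $b$ is integrable. For $u=(a',c)'\neq0$, the function $u'g$ is positive at large $y$ if $c>0$, near $(y,z)=(1,0)$ if $c<0$, and on $\{y=0,\,a'z<0\}$ if $c=0$. So $P_0$ is regular.

Choose $z_0$ with first coordinate $z_{01}\ne0$ and with $-\exp(z_0'\beta_0)$ interior to $\mathcal V$. Let $A$ be the product of $\{0,1\}$ and a small closed ball around $z_0$. For $v=0$, $z=z_0$ and $y\in\{0,1\}$, the identity $y^2=y$ gives
\[
g_4-\frac{1-2\mu}{\mu z_{01}}\,g_1=-\mu<0 .
\]
If the ball is small, the same linear form in $g$ is negative on all of $A$, for every $\beta\in\Theta$. So the convex hull of $g(A,\psi)$ misses the origin.

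Next, suppose that $a_0+(y-\mu)a'z+c(y-\mu)^2/\mu=0$ on $A$. At $y=0$ this reads $c-a'z=-a_0e^{-z'\beta}$, which forces all coefficients to vanish if $\beta\ne0$. If $\beta=0$ it gives $a=0$ and $c=-a_0$, and then $y=1$ gives $a_0=0$. This proves Assumption \ref{a3}(a). For (b), let $z$ be uniform on the ball and $y$ Bernoulli with mean $\mu=\exp(z'\beta_0)<1$. This distribution satisfies $M_2$ with $v=-\EE[\mu]\in\mathcal V$.

By Theorem \ref{t1}, the ETEL Bayes factor for equidispersion is eventually the exact Bayes factor of a proper prior. Now let $M_0$ be the Poisson regression, with the true law of the covariates. Each of its members satisfies $K(P_0\|Q)\le\EE^{P_0}[\mu-y\log\mu+\log y!]<\infty$. By Corollary \ref{c2}, any priors that reproduce the ETEL Bayes factor as in Theorem \ref{t3} end up selecting the Poisson model, even when the data are negative binomial and $M_2$ is correct. This is a large sample statement and does not contradict the simulations of CSS, which have $n\le1000$.

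\subsection{IV regression: instrument validity}

Let $X=(y,t,w,z_1,z_2)\in\R^5$, $e=y-\theta_1-\theta_2t-\theta_3w$ and $g=(e,\,ez_1,\,ew,\,ez_2-v)'$. Thus $M_1$ states that $z_2$ is a valid instrument. In the design of CSS, $P_0$ has finite second moments and a positive density on $\{0\le w\le1\}$. Letting $y\to\pm\infty$ shows that it is regular. Put $A=A_+\cup A_-$, where
\[
A_\pm=\{|t|\le1,\ |z_1|\le1,\ 0\le w\le1,\ Y\le\pm y\le Y+1,\ \eta\le\pm z_2\le2\eta\}.
\]
Since $\Theta$ is compact, for large $Y$ we have $\pm e>0$ on $A_\pm$ for all $\theta\in\Theta$, and so $ez_2>0$ on $A$. Also, $u'g$ is a nonconstant polynomial for every $u\neq0$. This gives Assumption \ref{a3}(a). For (b), fix $\theta$ and take the Lebesgue density proportional to $1/|e|$ on $A$. The contributions of $A_+$ and $A_-$ to the first three moments cancel, and $v=\EE[ez_2]$ lies in $\mathcal V$ for small $\eta>0$. Hence Theorems \ref{t1} and \ref{t3} and Corollary \ref{c2} apply to the test of instrument validity as well.

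\section{Conclusion}\label{s5}

For continuous data, the ETEL posteriors and Bayes factors are, from some sample size on, exactly those of one proper prior. The same holds for other pseudo-likelihoods, so existence alone says little, and we do not recommend the constructed prior for use. The cost is more informative. For the ETEL the regret must diverge, although it can do so arbitrarily slowly. Selection among moment condition models is unaffected by this, but a Bayesian who adopts the ETEL Bayes factors cannot also choose consistently between those models and parametric ones. We have not treated noncompact parameter spaces or discontinuous moment functions. Existence also remains open for distributions that have atoms and infinite support.

\appendix
\section*{Appendix}
\section{Proofs for Section \ref{s2}}

The proofs use three technical lemmas, which are stated and proved in Appendix \ref{tech}. For $a=(a_1,\ldots,a_n)$, let $\chi(a)$ be the minimum of $1$ and the smallest eigenvalue of $\sum_ia_ia_i'$, and put $\wt R:=\chi R$.

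\subsection{Proof of Lemma \ref{l1}}

\emph{Step 1: the null sets.} A cell of level $k\geq0$ is a set of positive $H$-measure obtained by intersecting $\X$ with a half-open dyadic cube of side $2^{-k}$. Let $\T=\R/\mathbb Z$. Any two standard Borel spaces with nonatomic probability measures are related by a measure-preserving Borel isomorphism (Kechris, 1995, Theorem 17.41). For each cell $I$, fix such an isomorphism $\phi_I=(\phi_{I,1},\phi_{I,2},\ldots)$ from $(I,H(\cdot\,|I))$ onto $\T^{\mathbb N}$ with Haar measure. Let $Z_n^0$ be the set of $x_{1:n}$ such that
\[
\sum_{i\in S}\phi_{I_i,r}(x_i)=0
\]
for some nonempty $S\subset\{1,\ldots,n\}$, some cells $I_i\ni x_i$ and some $r$. This is a countable union of $H^n$-null Borel sets.

\emph{Step 2: the support points.} Fix $N$ and $\psi$. We construct random points $\xi_1,\ldots,\xi_N$ such that, for all distinct indices $i_1,\ldots,i_n$,
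\begin{equation}\label{atoms}
\Pr\big((\xi_{i_1},\ldots,\xi_{i_n})\in B\big)=\int_Bs_n(\psi;\cdot)\,dH^n\qquad\text{whenever }B\cap Z_n^0=\emptyset .
\end{equation}
Draw $\eta\sim H^N$ and an independent uniform variable $U$ on $(0,1)$. A box is a product of $N$ cells of the same level. Call a box $I$ \emph{decided} if, for every nonempty $S\subset\{1,\ldots,N\}$,
\[
U\notin\Big[\inf_{y\in I}s_{|S|}(\psi;y_S),\ \sup_{y\in I}s_{|S|}(\psi;y_S)\Big].
\]
Almost surely $\eta$ lies in a box of every level and $U$ differs from all the numbers $s_{|S|}(\psi;\eta_S)$. By continuity, $\eta$ then lies in a decided box. Let $I=I_1\times\cdots\times I_N$ be the one of lowest level. Given $U$, the event that a particular box is selected is either empty or equal to the event that $\eta$ lies in it. Hence, given $(U,I)$, the $\eta_i$ are independent with laws $H(\cdot\,|I_i)$.

The family $\mathcal F:=\{S\neq\emptyset:s_{|S|}(\psi;\eta_S)<U\}$ is determined by $(U,I)$. By \eqref{mono} and symmetry it is closed under taking supersets. List it as $S_1,\ldots,S_q$, using a fixed ordering of subsets. Given $(U,I)$, draw an array $(Y_{ir})_{i\le N,\,r\ge1}$ with independent columns. For $r\le q$, column $r$ has the Haar distribution on the subgroup $\{y\in\T^N:\sum_{i\in S_r}y_i=0\}$. The other columns have the Haar distribution on $\T^N$. Put $\xi_i:=\phi_{I_i}^{-1}(Y_{i1},Y_{i2},\ldots)$.

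If $S\in\mathcal F$, then $\xi_S\in Z^0_{|S|}$. If $S\notin\mathcal F$, then $S$ contains no $S_r$. In that case each subgroup projects onto all of $\T^S$, and its Haar measure projects to Haar measure. So $\xi_S$ and $\eta_S$ have the same conditional law. For $B$ disjoint from $Z^0_{|S|}$ it follows that
\[
\Pr(\xi_S\in B)=\Pr\big(\eta_S\in B,\ U<s_{|S|}(\psi;\eta_S)\big),
\]
which is \eqref{atoms}. The infima and suprema above are semicontinuous in $\psi$, so the law of $\xi$ is a Borel function of $\psi$.

\emph{Step 3: the moment restrictions.} A regular distribution exists, so for each $\psi$ and each unit vector $u$ there is an $x$ with $u'g(x,\psi)>0$. By compactness there are a finite $D\subset\X$ and $\kappa\in(0,1/2]$ such that $\max_{x\in D}u'g(x,\psi)\ge2\kappa$ for all such $(\psi,u)$. Thus the convex hull of $g(D,\psi)$ contains the closed ball of radius $2\kappa$ around the origin. With $w:=\kappa/b\le1/2$, the vector $-w(x)g(x,\psi)/(1-w(x))$ lies in this ball. Among the distributions on $D$ under which $g(\cdot,\psi)$ has this vector as its mean, let $V_{\psi,x}$ be the one whose weights have the least Euclidean norm. It is Borel in $(\psi,x)$.

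Draw $N$ with $\Pr(N=k)=1/(k(k+1))$ for $k\geq1$, draw $\xi_1,\ldots,\xi_N$ as in Step 2, and let $\Pi_\psi$ be the law of
\[
Q=\frac1N\sum_{i=1}^N\big[w(\xi_i)\,\delta_{\xi_i}+(1-w(\xi_i))\,V_{\psi,\xi_i}\big].
\]
Each bracket belongs to $\mathcal P_\psi$, and hence so does $Q$.

Let $Z_n$ be the union of $Z^0_n$ and the set of samples that have a tie or a point in $D$. It is $H^n$-null. A sample from $Q$ can avoid $Z_n$ only if it uses $n$ distinct brackets, and the first term in each. So \eqref{atoms} gives the stated density, with
\[
c_n=\EE\Big[\prod_{j=0}^{n-1}(1-j/N)_+\Big].
\]
The product is nondecreasing in $N$ and vanishes for $N<n$. The events $\{n\le N<2n\}$ and $\{N\ge2n\}$ are equally likely, so the second contributes at least $c_n/2$. On that event $1-n/N\ge1/2$. Therefore $c_{n+1}\ge c_n/4$. \hfill$\square$

\subsection{Proof of Theorem \ref{t1}}

Put $J:=\int be^{W(b)}d\nu$, $dH:=J^{-1}be^{W(b)}d\nu$ and
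\[
\gamma_n^0:=e^{-n\omega_n}(J/\kappa)^n/c_n,\qquad\gamma_n:=\min(1,\gamma_n^0).
\]
Then $\gamma^0_{n+1}/\gamma^0_n\le4(J/\kappa)e^{-\omega_n}\to0$. Hence $\gamma_n=\gamma_n^0$ for large $n$, $\gamma_n\to0$, and $\tau_n:=\inf_{k\ge n}\log(\gamma_k/\gamma_{k+1})\to\infty$. For $a\in(\R^d)^n$ define
\begin{equation}\label{env}
T_n(a):=\sup_{j\ge0}\ \sup_{z_1,\ldots,z_j\in\R^d}\ \gamma_{n+j}\,e^{-\sum_lW(\|z_l\|)}\,\wt R(a,z_1,\ldots,z_j).
\end{equation}
This function is symmetric and takes values in $[0,1]$. If the suprema are restricted to $j\le k$ and $\|z_l\|\le k$, the result is continuous by Lemma \ref{cont}. It differs from $T_n$ by at most $\max(\sup_{i>k}\gamma_i,\,e^{-W(k)})$, which tends to zero. So $T_n$ is continuous. By construction $e^{-W(\|z\|)}T_{n+1}(a,z)\le T_n(a)$ for $z\in\R^d$. As $b\ge\|g\|$, the functions
\[
s_n(\psi;x_{1:n}):=e^{-\sum_iW(b(x_i))}\,T_n(a^\psi),\qquad a^\psi:=(g(x_1,\psi),\ldots,g(x_n,\psi)),
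\]
satisfy the conditions of Lemma \ref{l1}. For the resulting prior, $\bar Q^n_\psi$ has $\nu^n$-density $c_n(\kappa/J)^nT_n(a^\psi)$ off $Z_n$.

If $\gamma_n\ne\gamma_n^0$, let $\mathcal G_n$ be empty. Otherwise let it consist of the samples outside $Z_n$ such that, for all $\psi$,
\[
\chi(a^\psi)=1,\qquad\wt R(a^\psi)>0,\qquad T_n(a^\psi)=\gamma_n\wt R(a^\psi).
\]
This set is Borel, by continuity and the compactness of $\Psi$, and (i) holds.

For (ii), let $P\ll\nu$ be regular. Almost surely the sample avoids every $Z_n$. By Lemma \ref{spread} and the strong law for $b$, almost surely Lemma \ref{stab} applies to $a^\psi$ for all large $n$ and all $\psi$, with the same constants $\delta$ and $C$. For large $n$ it gives $\chi(a^\psi)=1$ and $R(a^\psi)>0$. It also bounds the general term in \eqref{env} by
\[
\gamma_nR(a^\psi)\exp\Big\{\sum_{l=1}^j\big(Ce^{C\|z_l\|}-W(\|z_l\|)-\tau_n\big)\Big\}.
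\]
By Assumption \ref{a2}, $\sup_{r\geq0}(Ce^{Cr}-W(r))$ is finite. Once $\tau_n$ exceeds it, the supremum in \eqref{env} is attained at $j=0$, and $x_{1:n}\in\mathcal G_n$. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}\label{pt2}

Write $x_{-i}$ for the sample without $x_i$. Put $k_0:=1$ and
\[
k_n(x_{1:n}):=\min_{i\le n}\ \min_{\psi\in\Psi}\ \frac{k_{n-1}(x_{-i})\,L_{n-1}(\psi;x_{-i})}{L_n(\psi;x_{1:n})}.
\]
By induction $k_n$ is positive, continuous and symmetric, and $s_n:=k_nL_n$ satisfies \eqref{mono} and $s_n\le1$. Lemma \ref{l1} with $H=\nu$ gives the first claim, with $h_n=c_n\kappa^nk_n/\prod_ib(x_i)$. If $b\le\bar b$ and the ratios are at most $C$, then $k_n\ge C^{-n}$ and $h_n\ge(\kappa/(4C\bar b))^n$. \hfill$\square$

\medskip
For the EL ratio $R^{EL}$, set to zero where $R$ is zero, take $L_n=\max\{(\chi R^{EL})(a^\psi),e^{-n^2}\}$. This is continuous by the proof of Lemma \ref{cont}. Since $R^{EL}\ge R$, Lemmas \ref{spread} and \ref{stab} show that under any regular $P$, almost surely, $L_n=R^{EL}(a^\psi)$ for all large $n$ and all $\psi$.

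\section{Proofs for Section \ref{s3}}

\subsection{Proof of Lemma \ref{l2}}

The case $\alpha=1$ is trivial. Otherwise write $P_0=\alpha P+(1-\alpha)P'$. Form $S\subset\{1,\ldots,n\}$ by including each index independently with probability $\alpha$. Put $k=|S|$ and $w_S=\alpha^k(1-\alpha)^{n-k}$. Given $S$, draw the sample from the product measure $P^{(S)}$ that has factors $P$ on $S$ and $P'$ elsewhere. Unconditionally the sample has law $P_0^n$, so $P_0^n\ge w_SP^{(S)}$.

Write $f=f_n(P_0,\Pi)$. Then $\int Q^n\,\Pi(dQ)\ge f\cdot P_0^n\ge w_Sf\cdot P^{(S)}$. Taking marginals on the coordinates in $S$ gives
\[
\int Q^k\,\Pi(dQ)\ \ge\ w_S\,\EE[f\,|\,S,x_S]\cdot P^k .
\]
The right side is absolutely continuous with respect to $P^k$. Hence $w_S\EE[f\,|\,S,x_S]\le f_k(P,\Pi)(x_S)$ almost surely. By the conditional Markov inequality, with probability at least $1-1/n$,
\[
n\,r_n(P_0,\Pi)\ \ge\ k\,r_k(P,\Pi)(x_S)+\log w_S-\log n .
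\]
Given $S$, the subsample $x_S$ has law $P^k$. Moreover $k/n\to\alpha$ in probability, and $n^{-1}\log w_S$ converges in probability to $\alpha\log\alpha+(1-\alpha)\log(1-\alpha)\ge-\log2>-1$. The claim follows. \hfill$\square$

\subsection{Proof of Theorem \ref{t3}}

Let $\bar b:=\max_{\mathcal C}b$ and $\alpha:=P_{\mathcal C}(A)$. For $0<\epsilon\le1/2$ put $P_\epsilon:=(1-\epsilon)P_A+\epsilon P_{\mathcal C}$. Its $P_{\mathcal C}$-density lies in $[\epsilon,1/\alpha]$, so it is regular and the priors reproduce the ETEL Bayes factor at $P_\epsilon$. Also $P_\epsilon\ge P_A/2$. In Steps 1 and 2, statements about the sample hold $P_\epsilon$-almost surely for all large $n$, and no constant depends on $\epsilon$.

\emph{Step 1: lower bound for $m_2$.} The set of $(\psi,u)$ with $P_A(u'g(X,\psi)>0)>0$ is open, and the unit sphere is compact. So Assumption \ref{a3}(b) holds throughout a compact neighborhood in $\Psi^2$, which has positive $\pi_2$-measure. On this neighborhood Lemmas \ref{spread} and \ref{stab} give $R_n(\psi)\ge e^{-Cn}$. Hence $n^nm_2\ge e^{-(C+1)n}$.

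\emph{Step 2: upper bound for $m_1$.} Let $\psi\in\Psi^1$, and write $g_i=g(x_i,\psi)$, with average $\bar g$. We may assume that $R_n(\psi)>0$. By Assumption \ref{a3}(a) and compactness, the convex hull of $g(A,\psi)$ is at distance at least $\delta_1>0$ from the origin, uniformly in $\psi$. Let $q$ be the total ETEL weight of the observations outside $A$. From $\sum_ip_i^*g_i=0$ we get $(1-q)\delta_1\le q\bar b$, that is, $q\ge q_0:=\delta_1/(\delta_1+\bar b)$. At most $2\epsilon n$ observations lie outside $A$, so one of them has $np_i^*\ge q_0/(2\epsilon)$. Since $np_i^*\le e^{2\bar b\|\wh\lambda\|}$,
\begin{equation}\label{big}
\|\wh\lambda\|\ge\frac1{2\bar b}\log\frac{q_0}{2\epsilon}.
\end{equation}

By the covariance condition, Lemma \ref{spread} applies to $P_A$ and the centered function $g(x,\psi)-\EE^{P_A}[g(X,\psi)]$ on $\Psi^1$. Let $\delta_2$ be the resulting constant. The uniform strong law gives $\|\bar g-\EE^{P_A}[g(X,\psi)]\|\le3\bar b\epsilon$ for all $\psi$. Take $\epsilon\le\delta_2/(6\bar b)$. Then, for every unit vector $u$, at least $\delta_2n$ observations satisfy $u'(g_i-\bar g)\ge\delta_2/2$. Therefore
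\[
-\frac1n\log R_n(\psi)=\log\Big(\frac1n\sum_ie^{\wh\lambda'(g_i-\bar g)}\Big)\ge\log\delta_2+\frac{\delta_2}2\|\wh\lambda\|.
\]
This holds for all $\psi\in\Psi^1$ at once. Together with \eqref{big} and Step 1, it gives constants $c>0$ and $C'$ such that
\[
\frac1n\log\frac{m_2}{m_1}\ \ge\ t_\epsilon:=c\log(1/\epsilon)-C' .
\]

\emph{Step 3: the regret.} Reproduction at $P_\epsilon$ means that
\[
r_n(P_\epsilon,\Pi^1)=r_n(P_\epsilon,\Pi^2)+\frac1n\log\frac{m_2}{m_1}+o_p(1).
\]
With probability tending to one the right side is at least $t_\epsilon-2$, which is positive for small $\epsilon$. As $P_{\mathcal C}\ge\alpha P_\epsilon$, Lemma \ref{l2} gives $r_n(P_{\mathcal C},\Pi^1)\ge\alpha(t_\epsilon-2)-1$ with probability tending to one under $P_{\mathcal C}$. Here $\alpha$ is fixed and $\epsilon$ is arbitrarily small, so $r_n(P_{\mathcal C},\Pi^1)\to\infty$ in probability.

Under $P_{\mathcal C}$, Lemmas \ref{spread} and \ref{stab} show that $n^{-1}\log(m_1/m_2)$ is eventually bounded. Reproduction at $P_{\mathcal C}$ then gives $r_n(P_{\mathcal C},\Pi^2)\to\infty$ in probability. Finally, $P_0\ge P_0(\mathcal C)P_{\mathcal C}$, and Lemma \ref{l2} carries both conclusions over to $P_0$. \hfill$\square$

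\subsection{Proofs of Corollaries \ref{c1}--\ref{c3}}

\emph{Corollary \ref{c1}.} Necessity follows from Theorem \ref{t3}. For sufficiency put
\[
W(r):=\sum_{k\ge0}\frac{e^{kr}}{k!\,\EE^{P_0}[e^{kb}]},\qquad d\nu\propto b^{-1}e^{-W(b)}dP_0 .
\]
Assumption \ref{a2} holds and $\nu$ is equivalent to $P_0$. Since $\EE^{P_0}[W(b)]=e$, the function $\log(dP_0/d\nu)$ is $P_0$-integrable. The priors of Theorem \ref{t1} reproduce the Bayes factor at every regular $P\ll P_0$, and on $\mathcal G_n$
\[
r_n(P_0,\Pi^\ell)=\omega_n-\frac1n\log\int R_n\,d\pi_\ell+\frac1n\sum_i\log\frac{dP_0}{d\nu}(x_i).
\]
The last two terms are eventually bounded, by Lemmas \ref{spread} and \ref{stab} and the strong law.

\emph{Corollary \ref{c2}.} Choose $t$ such that $\mathcal K:=\{Q:K(P_0\|Q)\le t\}$ has positive $\Pi^0$-measure. Let $q_Q(x)$ be a jointly measurable $P_0$-density of the absolutely continuous part of $Q$. By Jensen's inequality,
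\[
\log f_n(P_0,\Pi^0)\ge\log\Pi^0(\mathcal K)+\sum_i\int\log q_Q(x_i)\,\Pi^0(dQ\,|\,\mathcal K).
\]
The summands are i.i.d.\ and integrable, with mean at least $-t$. So $\limsup_n r_n(P_0,\Pi^0)\le t$ almost surely. The Bayes factor of $M_\ell$ against $M_0$ is $\exp\{-n(r_n(P_0,\Pi^\ell)-r_n(P_0,\Pi^0))\}$, which tends to zero in probability by Theorem \ref{t3}.

\emph{Corollary \ref{c3}.} Suppose that such priors exist. Then $f_n(P_0,\Pi^1)>0$ at some sample that contains every support point of $P_0$. So $\Pi^1$ gives positive mass to the distributions $Q$ that charge all these points, and these have $K(P_0\|Q)<\infty$. By the preceding proof, $r_n(P_0,\Pi^1)$ is almost surely bounded above. This contradicts Theorem \ref{t3}, applied with $\mathcal C$ equal to the union of $A$ and the support. \hfill$\square$

\subsection{Technical Lemmas}\label{tech}

For $\delta\in(0,1)$, call $a_1,\ldots,a_n\in\R^d$ \emph{$\delta$-spread} if, for every unit vector $u$, at least $\delta n$ of them satisfy both $u'a_i\ge\delta$ and $\|a_i\|\le1/\delta$.

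\begin{lem}\label{spread}
Let $\Psi'\subset\Psi$ be compact and let $f:\X\times\Psi'\to\R^d$ be continuous. Suppose that $P(u'f(X,\psi)>0)>0$ for all $\psi\in\Psi'$ and $u\ne0$. There is a $\delta\in(0,1)$ such that, under every distribution $P'\ge P/2$, almost surely for all large $n$ the vectors $f(x_1,\psi),\ldots,f(x_n,\psi)$ are $\delta$-spread for all $\psi\in\Psi'$.
\end{lem}

\begin{proof}
For each $\psi$ and unit vector $u$ there is a compact set of positive $P$-measure on which $u'f(\cdot,\psi)$ is positive. On that set a common positive lower bound holds for all pairs near $(\psi,u)$. By compactness, finitely many such sets serve all pairs. Choose $\delta$ smaller than the finitely many lower bounds and smaller than a quarter of each $P$-measure, and such that $\|f\|\le1/\delta$ on these sets. Apply the strong law to their indicators.
\end{proof}

\begin{lem}\label{stab}
Let $a=(a_1,\ldots,a_n)$ be $\delta$-spread, with average $\bar a$ satisfying $\|\bar a\|\le\bar b$. Then the smallest eigenvalue of $\sum_ia_ia_i'$ is at least $\delta^3n$. There is a constant $C$, depending only on $\delta$ and $\bar b$, such that $R(a)\ge e^{-Cn}$ and, for all $j$ and all $z=(z_1,\ldots,z_j)\in(\R^d)^j$,
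\[
\log R(a,z)-\log R(a)\le C\sum_{l=1}^je^{C\|z_l\|}.
\]
\end{lem}

\begin{proof}
The eigenvalue bound is immediate, and the origin is interior to the convex hull of $a$. Let $F(\lambda)=n^{-1}\sum_ie^{\lambda'a_i}$. Then $F(\lambda)\ge\delta e^{\delta\|\lambda\|}$ and $F(0)=1$. Hence $\|\wh\lambda\|\le L:=\delta^{-1}\log(1/\delta)$ and $\delta\le F(\wh\lambda)\le1$, so that
\[
\log R(a)=n\wh\lambda'\bar a-n\log F(\wh\lambda)\ge-nL\bar b.
\]
On $\{\|\lambda\|\le L+1\}$ the eigenvalues of the Hessian of $F$ are at least $2c:=\delta^3e^{-(L+1)/\delta}$. By convexity, $F(\lambda)-F(\wh\lambda)\ge c\min(\|\lambda-\wh\lambda\|^2,\|\lambda-\wh\lambda\|)$ for all $\lambda$.

Let $G(\lambda)=\sum_le^{\lambda'z_l}$ and $\sigma=\sum_le^{(L+1)\|z_l\|}$. Each of $j$, $\sum_l\|z_l\|$ and $\|\nabla G(\wh\lambda)\|$ is at most $\sigma$. If $\sigma\ge cn$, then $R\le1$ bounds the difference of logarithms by $nL\bar b\le L\bar b\sigma/c$.

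Suppose that $\sigma<cn$, so that $j<n$. Let $\wt\lambda$ minimize $nF+G$ and put $\Delta=\|\wt\lambda-\wh\lambda\|$. By optimality and the convexity of $G$,
\[
nc\min(\Delta^2,\Delta)\le n\big(F(\wt\lambda)-F(\wh\lambda)\big)\le G(\wh\lambda)-G(\wt\lambda)\le\sigma\Delta .
\]
Thus $\Delta\le\sigma/(cn)<1$. Using $nF(\wt\lambda)+G(\wt\lambda)\ge nF(\wh\lambda)$, we obtain
\begin{align*}
\log R(a,z)&=\wt\lambda'\Big(n\bar a+\sum_lz_l\Big)-(n+j)\log\frac{nF(\wt\lambda)+G(\wt\lambda)}{n+j}\\
&\le n\wh\lambda'\bar a+n\bar b\Delta+(L+1)\sigma-(n+j)\log F(\wh\lambda)+(n+j)\log(1+j/n)\\
&\le\log R(a)+\sigma\big\{\bar b/c+L+1+\log(1/\delta)+2\big\}.\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{cont}
The function $\wt R=\chi R$ is continuous on $(\R^d)^n$.
\end{lem}

\begin{proof}
The set where the origin is interior to the convex hull is open, and there $\wh\lambda$ is continuous by the implicit function theorem. At points with $\chi(a)=0$, continuity follows from $0\le\wt R\le\chi$. At any other point the $a_i$ span $\R^d$ and $R(a)=0$. So there is a unit vector $u$ with $u'a_i\ge0$ for all $i$ and $u'a_k>0$ for some $k$. Let $\tilde a\to a$ with $R(\tilde a)>0$. The weights of $\tilde a$ satisfy $\sum_ip_i^*u'\tilde a_i=0$, which gives $p_k^*u'\tilde a_k\le\max_i\|\tilde a_i-a_i\|$. Hence $R(\tilde a)\le n^np_k^*\to0$.
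\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Annals of Statistics} 27, 536--561.
\item Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. In \emph{Advances in Cryptology, CRYPTO '88}, 27--35. Springer.
\item Bornn, L., Shephard, N. and Solgi, R. (2019). Moment conditions and Bayesian non-parametrics. \emph{Journal of the Royal Statistical Society B} 81, 5--43.
\item Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. \emph{Journal of Econometrics} 115, 293--346.
\item Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. \emph{Journal of the American Statistical Association} 113, 1656--1668. arXiv:1606.02931.
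\item Chib, S., Shin, M. and Simoni, A. (2022). Bayesian estimation and comparison of conditional moment models. \emph{Journal of the Royal Statistical Society B} 84, 740--764.
\item Chib, S., Shin, M. and Simoni, A. (2026). Testing for endogeneity: a moment-based Bayesian approach. arXiv:2603.07780.
\item Florens, J.-P. and Simoni, A. (2021). Gaussian processes and Bayesian moment estimation. \emph{Journal of Business and Economic Statistics} 39, 482--492.
\item Grend\'ar, M. and Judge, G. (2009). Asymptotic equivalence of empirical likelihood and Bayesian MAP. \emph{Annals of Statistics} 37, 2445--2457.
\item Ito, M., Saito, A. and Nishizeki, T. (1989). Secret sharing scheme realizing general access structure. \emph{Electronics and Communications in Japan, Part III} 72(9), 56--64.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Kitamura, Y. and Otsu, T. (2011). Bayesian analysis of moment condition models using nonparametric priors. Manuscript, Yale University.
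\item Lazar, N. A. (2003). Bayesian empirical likelihood. \emph{Biometrika} 90, 319--326.
\item McAlinn, K. and Takanashi, K. (2026). When is generalized Bayes Bayesian? A decision-theoretic characterization of loss-based updating. arXiv:2602.01573.
\item Monahan, J. F. and Boos, D. D. (1992). Proper likelihoods for Bayesian analysis. \emph{Biometrika} 79, 271--278.
\item Ragusa, G. (2007). Bayesian likelihoods for moment condition models. Working paper, University of California, Irvine.
\item Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. \emph{Biometrika} 92, 31--46.
\item Sueishi, N. (2024). Large sample justifications for the Bayesian empirical likelihood. \emph{Econometric Theory} 40, 926--956.
\end{list}

\end{document}
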